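# Network histograms by annealing and universality of local search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network histogram maximizes a blockmodel likelihood over all partitions of the nodes into bins of equal size. Its theory concerns the global maximum, while in practice it is computed by swapping node labels. We show that such a search can be trusted. Simulated annealing with pairwise swaps, started from any labeling and run for polynomially many steps, consistently estimates every graphon that is determined by its iterated degrees. This condition is generic and involves no smoothness. It cannot simply be dropped: for nonconstant graphons of finite rank and constant degree, the search needs $\exp(cn^{2/3})$ steps at the same temperatures. However, adding one explicit term of negligible size to the log-likelihood makes the search consistent for every Hölder graphon and every blockmodel. The results hold for graphons bounded above and below, average degrees growing faster than $\log^3 n$, and all bandwidths from order $\sqrt n$ to $o(n)$.

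---

The aim of this article is to prove that a network histogram can be found by swapping node labels. Olhede and Wolfe [1] proposed to summarize a network by a stochastic blockmodel whose communities all have the same size. They argued that this summary is universal, since it approximates the generating mechanism whether or not that mechanism is a blockmodel. Their error bound is for an oracle labeling, and the related theory [2–4] is for a global optimum over exponentially many labelings. What they compute is the output of a random search that exchanges labels between nodes. Searches of this kind are a standard way to fit blockmodels [5, 6].

It is not evident that they should work. The likelihood is far from concave, the connection probabilities are unknown, and nothing like assortativity is assumed. Spectral estimators are consistent in polynomial time [7, 8], but they say nothing about this likelihood.

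Existing guarantees for local search concern planted partitions. With two communities, and an objective that encodes the form of the model, local dynamics recover the communities exactly or in part [9–11]. With more communities, a Metropolis chain mixes rapidly from an initial labeling that is already consistent [12]. On the negative side, randomly initialized variational inference can be uninformative when the parameters are estimated [13], and a natural chain for modularity can take exponential time from a poor start [14]. We know of no published guarantee for label swapping on the blockmodel likelihood, from an arbitrary start, under a general graphon.

We prove three results. Theorem 1 shows that annealing always does as well, up to a constant, as the part of the graphon that is visible through iterated degrees. Generically this part is the whole graphon. Theorem 2 shows that the remainder can stay hidden for a very long time. Theorem 3 removes this obstruction and covers the entire class of graphons considered in [1].

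The proofs use the feature that distinguishes a histogram from a community model: it has many bins, all of one size. If many bins mix two kinds of node, then many mix them in nearly the same proportions. We show that such bins can trade nodes at almost no cost, and that this freedom makes the mixture unstable. Related mechanisms appear in Euclidean clustering, where clusters split once the temperature falls below their variance [15], and where equal masses help Lloyd's algorithm [16]. We do not show that the chain mixes. Following Liu, Mohanty, Raghavendra, Rajaraman and Wu [11], we use only the approximate detailed balance that holds after polynomially many steps.

## 1 From network histograms to local search

### 1.1 The network model and its histogram

Let $f$ be a fixed, symmetric, measurable function on $[0,1]^2$, and let $\xi_1,\dots,\xi_n$ be independent uniform variables. Put $F_{ij}=f(\xi_i,\xi_j)$. Given $\xi$, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho F_{ij}$, and $A_{ii}=0$. The density $\rho$ may depend on $n$, and we write $d=n\rho$. For a constant $K>1$ we assume
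$$
\iint f=1,\qquad K^{-1}\le f\le K,\qquad \rho f\le 1-K^{-1},\qquad d/\log^3 n\to\infty. \tag{1}
$$
These are the assumptions of [1], without continuity. We use $k$ bins of size $h$, where
$$
n=hk,\qquad k\to\infty,\qquad k\le Kh. \tag{2}
$$
Divisibility can be arranged by discarding fewer than $h$ nodes. The range (2) includes the bandwidth $h^*\asymp\rho^{-1/4}\sqrt n$ recommended in [1]. Constants $c,C>0$ depend only on $K$ unless stated otherwise, and $n$ is always taken to be large.

A labeling $z\in\{1,\dots,k\}^n$ uses each label $h$ times. Let $N_{ab}$ be the number of node pairs with labels $\{a,b\}$, let $M_{ab}$ be the number of edges among them, and put $\bar A_{ab}=M_{ab}/N_{ab}$. The profile log-likelihood is
$$
L(z)=\sum_{a\le b}\bigl\{M_{ab}\log\bar A_{ab}+(N_{ab}-M_{ab})\log(1-\bar A_{ab})\bigr\}. \tag{3}
$$
With $\hat\rho$ the observed edge density and $0/0=0$, the histogram is
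$$
\hat f_z(x,y)=\min\bigl\{\bar A_{\lceil kx\rceil\lceil ky\rceil}/\hat\rho,\ \log n\bigr\}.
$$
The cap at $\log n$ affects only the reported heights. As in [1], error is measured by
$$
\operatorname{MISE}(\hat f)=\mathbb E\inf_\sigma\iint\bigl|f(x,y)-\hat f(\sigma(x),\sigma(y))\bigr|^2dx\,dy,
$$
where $\sigma$ ranges over measure-preserving bijections.

Let $\eta_r$ be the $L^1$ distance from $f$ to the symmetric step functions with values in $[K^{-1},K]$ on partitions of $[0,1]$ into $r$ measurable cells. Define
$$
\varepsilon_n=\min_{r\ge1}\bigl(\eta_r+rk^{-1/4}\bigr)+(\log^3n/d)^{1/2}. \tag{4}
$$
Then $\varepsilon_n\to0$ for every $f$. If $f$ is $\alpha$-Hölder with $\alpha\le1$, then $\eta_r=O(r^{-\alpha})$, and the first term is $O(k^{-\alpha/(4+4\alpha)})$.

### 1.2 The annealed search

One step at temperature $T$ chooses a pair of nodes $e$ uniformly at random and forms the labeling $\sigma_ez$ in which their labels are exchanged. It moves there with probability
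$$
\min\bigl\{1,\exp\bigl([L(\sigma_ez)-L(z)]/T\bigr)\bigr\}.
$$

The *annealed search* starts from any labeling, which may be chosen adversarially after seeing the graph. It runs a stage of $n^6$ steps at each temperature $T=n,n/2,n/4,\dots$, continuing at least until $T\le d^{2/3}$. Continuing until $T\le1$ requires no knowledge of $d$, and takes $O(n^6\log n)$ steps in all. The search returns the visited labeling $\hat z$ of largest likelihood, and we write $\hat f=\hat f_{\hat z}$.

## 2 What the search finds

### 2.1 Iterated degrees

Write $f[g](x)=\int f(x,y)g(y)\,dy$, so that $f[1]$ is the degree function. Let $\mathcal A$ be the smallest algebra of functions that contains $1$ and is closed under $g\mapsto f[g]$. Its members record the degree of a node, the moments of its neighbors' degrees, and so on.

Let $f^\circ$ be the $L^2$ projection of $f$ onto the closed span of the products $g(x)g'(y)$ with $g,g'\in\mathcal A$. This is the graphon form of color refinement studied by Grebík and Rocha [17]. We call $f$ *resolvable* if $f^\circ=f$. A quantitative version of this property asks for $g_1,\dots,g_m\in\mathcal A$ such that
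$$
\sup_y|f(x,y)-f(x',y)|\le C_f\sum_{j\le m}|g_j(x)-g_j(x')|\quad\text{for all }x,x'. \tag{5}
$$

These properties are generic in three senses.

1. *Almost every blockmodel satisfies (5).* For given class proportions, the expected degrees of the classes are distinct unless the connection matrix lies on one of finitely many hyperplanes. When they are distinct, $g_1=f[1]$ suffices.

2. *An open dense set of positive $C^1$ graphons satisfies (5).* Put $g_0=1$ and $g_j=f[g_{j-1}]$. The property $\sum_{j\le m}|g_j(x)-g_j(x')|\ge c|x-x'|$, for some $m$ and $c>0$, is open in $C^1$ and implies (5). For density, approximate $f$ by a polynomial with symmetric $m\times m$ matrix $P$ in the Legendre basis, where $m\ge2$ and the basis vector $e_0$ represents $1$. The polynomial $\det(Pe_0,\dots,P^me_0)$ is nonzero at any invertible tridiagonal $P$ with nonzero off-diagonal entries. After an arbitrarily small perturbation and a rescaling, the span of $g_1,\dots,g_m$ therefore contains $x\mapsto x$.

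3. *Resolvable graphons form a dense $G_\delta$ in $L^2$* among graphons with unit integral and values in $[K^{-1},K]$. The quantity $\|f-f^\circ\|_2$ is an infimum of continuous functions of $f$, and it vanishes on the dense set in item 1.

### 2.2 Consistency from any starting point

Give $\mathbb R^n$ the inner product $\langle x,y\rangle=n^{-1}\sum_i x_iy_i$, and identify a function $g$ with the vector $(g(\xi_i))_i$. Put $\mathbf F=F/n$. Let $\Pi$ average over the bins of $z$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Define
$$
\Lambda_1=\max_{\|g\|_\infty\le1}\|\Pi^\perp\mathbf F\Pi g\|^2,\qquad
\Lambda_2=\|\Pi^\perp\mathbf F\Pi^\perp\|_{\rm op},\qquad
R(z)=n^{-2}\|F-\Pi F\Pi\|_{\rm F}^2. \tag{6}
$$
Thus $\Lambda_1$ is small when nodes in the same bin connect to the bins in the same way. The quantity $\Lambda_2$ measures structure that no bin average reveals, and $R$ is the approximation error.

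**Theorem 1 (Global convergence of the annealed search).** *Assume (1) and (2). For any initial labelings,*
$$
\limsup_{n\to\infty}\operatorname{MISE}(\hat f)\le C\,\|f-f^\circ\|_2^2 .
$$
*In particular, if $f$ is resolvable, then $\operatorname{MISE}(\hat f)\to0$ and $L(\hat z)=\max_zL(z)-o_P(nd)$. If (5) holds, then $\operatorname{MISE}(\hat f)\le C_f\,\varepsilon_n^{1/2}$.*

*Proof.* Since $\varepsilon_n\ge d^{-1/2}$, the schedule contains a stage at which $\tau=d/T$ lies between $\frac12\varepsilon_n^{-1/2}$ and $\varepsilon_n^{-1/2}$. Let $z$ be the labeling at a uniformly random time in this stage. Apply Proposition 1 of Appendix A with $\Xi=0$, $\kappa=k^{-1/4}$, and the minimizing $r$ in (4). It gives $\mathbb E\Lambda_1\le C\varepsilon_n^{1/2}$.

For bounded $g$, the decomposition $g=\Pi g+\Pi^\perp g$ yields
$$
\|\Pi^\perp f[g]\|\le\|f[g]-\mathbf Fg\|+\|g\|_\infty\Lambda_1^{1/2}+\Lambda_2\|\Pi^\perp g\|. \tag{7}
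$$
The first term on the right has mean square $O(1/n)$, and $\Lambda_2\le K$. Also,
$$
\|\Pi^\perp(gg')\|\le\|gg'-(\Pi g)(\Pi g')\|\le\|g\|_\infty\|\Pi^\perp g'\|+\|g'\|_\infty\|\Pi^\perp g\|.
$$
By induction, $\mathbb E\|\Pi^\perp g\|^2\le C_g\varepsilon_n^{1/2}$ for every $g\in\mathcal A$.

The map $X\mapsto X-\Pi X\Pi$ is an orthogonal projection. Hence, for any finite sum $f'(x,y)=\sum_j g_j(x)g_j'(y)$ with bounded factors,
$$
\mathbb ER(z)\le2\|f-f'\|_2^2+C_{f'}\Bigl\{n^{-1}+\sum_j\mathbb E\bigl(\|\Pi^\perp g_j\|^2+\|\Pi^\perp g'_j\|^2\bigr)\Bigr\}. \tag{8}
$$
Take the factors in $\mathcal A$, let $n\to\infty$, and then let $f'\to f^\circ$. This gives $\limsup\mathbb ER(z)\le2\|f-f^\circ\|_2^2$.

Under (5), write each within-bin variance as half a mean squared difference. Then
$$
R(z)\le2n^{-2}\|\Pi^\perp F\|_{\rm F}^2\le C_f\sum_{j\le m}\|\Pi^\perp g_j\|^2 .
$$
Since $L(\hat z)\ge L(z)$, all the claims follow from Proposition 3. ∎

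### 2.3 The obstruction at constant degree

If $f[1]=1$, then $f^\circ=1$ and Theorem 1 promises nothing. Equal degrees are known to be the hard case for belief propagation [18]. Here they cause the search to fail.

**Theorem 2 (Slow escape at constant degree).** *Assume (1) and (2), and let $f$ have finite rank with $f[1]=1$. There are $c_f,C_f>0$ with the following property. Suppose*
$$
C_f(1+k\sqrt\rho)\le T_0\le d^{2/3}.
$$
*Run the search from a uniformly random labeling, at any nonincreasing sequence of temperatures that are at least $T_0$. Then, with probability tending to one, $\|\hat f_z-1\|_2=o(1)$ uniformly over the labelings visited in the first $\exp(c_fT_0/\rho)$ steps.*

*Proof.* Constants here may depend on $f$. Write $\operatorname{kl}$ for the Bernoulli relative entropy, and $\bar F_{ab}$ for the average of $F$ over the $N_{ab}$ pairs of a block. Up to an additive constant, $L(z)$ equals
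$$
\ell(z)=\sum_{a\le b}N_{ab}\operatorname{kl}(\bar A_{ab},\hat\rho)\ge0 .
$$
Replacing $\hat\rho$ by $\rho$ can only increase this sum. The Gibbs variational inequality gives
$$
\operatorname{kl}(x,\rho)\le2\operatorname{kl}(x,p)+\frac{(p-\rho)^2}{\rho(1-\rho)}.
$$
Therefore
$$
\ell(z)\le2\sum_{a\le b}N_{ab}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})+C\rho\sum_{a\le b}N_{ab}(\bar F_{ab}-1)^2.
$$

Fix $z$. The finitely many eigenfunctions of $f-1$ with nonzero eigenvalue are bounded and have mean zero. Let $\bar\phi_a$ be the vector of their averages over bin $a$, and put $Q=h\sum_a|\bar\phi_a|^2$. The last sum above is at most $C(Q^2+k)$, and Hoeffding's inequality gives $\mathbb Ee^{cQ}\le e^{Ck}$. Together with (A2) below, this yields
$$
\mathbb P\{\ell(z)\ge x\}\le3^{k^2}e^{-x/8}+e^{Ck-c_0\sqrt{x/\rho}} \tag{9}
$$
for some $c_0>0$. Take $x=(c_0T_0/4)^2/\rho$. If $C_f$ is large, the right side is at most $2e^{-3x/T_0}$.

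Now fix the graph, and let $u$ be the uniform law on labelings. A step at temperature $T$ preserves the measure $ue^{\ell/T}$, and lowering $T$ enlarges this measure. The law of the chain is thus always at most $ue^{\ell/T_0}$.

The proposal preserves $u$. So the probability of crossing from $\{\ell<x\}$ to $\{\ell\ge x\}$ at any given step is at most $e^{x/T_0}u\{\ell\ge x\}$. Averaging over the graph, the probability of reaching $\{\ell\ge x\}$ within $e^{x/T_0}$ steps is at most $4e^{-x/T_0}\to0$.

Finally, use $\operatorname{kl}(p,q)\ge(p-q)^2/\{2\max(p,q)\}$, and the fact that $\operatorname{kl}(p,q)$ decreases as $p$ moves toward $q$. On $\{\ell<x\}$ these give
$$
\|\hat f_z-1\|_2^2\le\frac{Cx\log n}{n^2\hat\rho}=O_P\bigl(T_0^2\log n/d^2\bigr)=o_P(1). \qquad\blacksquare
$$

Since $k\sqrt\rho\le\sqrt{Kd}$, we may always take $T_0=d^{2/3}/2$. This covers every temperature used in the proofs of Theorems 1 and 3. If $h\asymp h^*$ and $d\le n^{1/3}$, we may even take $T_0$ constant. In both cases the squared error stays at $\|f-f^\circ\|_2^2+o_P(1)$ for at least $\exp(cn^{2/3})$ steps.

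## 3 Universality of local search

At a structureless labeling, the likelihood gain from hidden structure is of fourth order, while the entropy cost is of second order. We now supply a second-order gain.

Choose any even integers $J\to\infty$ with $2^J\le k$ and $J^{11}\le d/\log^3n$. Let $v_1(a),\dots,v_J(a)\in\{-1,1\}$ encode the last $J$ binary digits of the bin number $a$. Define
$$
\Xi_{ab}=\beta\sum_{m=1}^J(-1)^mv_m(a)v_m(b),\qquad\beta=\frac{\log^3J}{\sqrt J},\qquad
H(z)=L(z)+\sum_{i<j}A_{ij}\Xi_{z_iz_j}. \tag{10}
$$
The *tilted search* is the annealed search with $H$ in place of $L$ in the acceptance probability. It still returns the visited labeling with the largest $L$. The matrix $\Xi$ does not depend on $f$ or on the observed edges.

**Theorem 3 (Universality of the tilted search).** *Assume (1) and (2), and suppose $\eta_r=O(r^{-\alpha})$ for some $\alpha>0$, as holds for every Hölder graphon and every blockmodel. Then, for any initial labelings, the tilted search satisfies*
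$$
\operatorname{MISE}(\hat f)\to0,\qquad L(\hat z)=\max_zL(z)-o_P(nd).
$$
*The tilt is negligible on the scale $nd$ of likelihood differences: $\max_z|H(z)-L(z)|=o_P(nd)$.*

*Proof.* Choose a stage with $J^2\le\tau\le2J^2$, and put $r=\lceil J^{6/\alpha}\rceil$ and $\kappa=J^{-6}/r$. For large $n$ we have $1+\max|\Xi_{ab}|\le J$ and $\kappa\ge k^{-1/4}$, and condition (A1) of Appendix A holds. At a uniformly random time in this stage, Propositions 1 and 2 give $\mathbb E\Lambda_1\to0$ and $\mathbb E\Lambda_2\to0$.

By (7), $\mathbb E\|\Pi^\perp f[g]\|^2\to0$ now holds for *every* bounded $g$. Each eigenfunction of $f$ with nonzero eigenvalue has the form $f[g]$ with $g$ bounded. Applying (8) to the spectral truncations of $f$ gives $\mathbb ER(z)\to0$. Proposition 3 yields the first two claims. The last claim is part of Proposition 2. ∎

## 4 Discussion

The blockmodel was proposed in [1] as a universal representation of unlabeled networks. Our results show that this representation can be reached by exchanging two labels at a time, without a pilot estimate. The use of many equal bins is what makes the proof work. The symmetric planted partition, which is the usual test case for local search, is exceptional in this setting, since generic graphons need no tilt at all.

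The results have limits. The rate in Theorem 1 is slower than the rates proved for global optimizers [3, 4], and we have not tried to reduce the running time. The analysis requires a positive temperature, so it does not cover purely greedy ascent. For the untilted search, we have not determined what happens when $f^\circ$ is neither constant nor equal to $f$.

## Appendix A. Auxiliary results for the proofs of Theorems 1–3

We consider one stage of the search, at temperature $T=d/\tau$, for the objective $H$ in (10). For now $\Xi$ is any nonrandom symmetric matrix. Put $B=1+\max|\Xi_{ab}|$ and $\omega=(\log n/d)^{1/2}$. We assume that $\tau\ge1$, $r\ge1$ and $\kappa\ge k^{-1/4}$ satisfy
$$
\tau^2B\,(\eta_r+r\kappa+\omega\log n)\le1. \tag{A1}
$$
In Propositions 1 and 2, $z$ is the labeling at a uniformly random time in the stage, whose initial state is arbitrary.

**Proposition 1 (Visible structure).** *Under (A1), $\mathbb E\Lambda_1\le C/\tau$.*

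**Proposition 2 (Hidden structure).** *With $\Xi$ as in (10), and $\tau,r,\kappa$ as in the proof of Theorem 3, we have $\mathbb E\Lambda_2\to0$ and $\max|H-L|=o_P(nd)$.*

**Proposition 3 (Likelihood and risk).** *For any random labelings with $L(\hat z)\ge L(z)$,*
$$
\operatorname{MISE}(\hat f_{\hat z})\le C\{\mathbb ER(z)+\varepsilon_n\}.
$$
*With probability at least $1-n^{-2}$, we also have $\max L-L(z)\le Cnd\{R(z)+\omega\}$.*

Fix a step function $f_r$ with $\|f-f_r\|_1\le\eta_r+1/n$. Let $s_i$ be the cell containing $\xi_i$, and put $G_{ij}=f_r(\xi_i,\xi_j)$. We also write $G_{st}$ for the value of $f_r$ on cells $s,t$. The error $\chi=n^{-2}\sum_{i,j}|F_{ij}-G_{ij}|$ satisfies $\mathbb E\chi\le\eta_r+C/n$. We write $1_a$ for the $a$th basis vector of $\mathbb R^k$.

### A.1 Four lemmas

**Lemma 1 (Uniform bounds).** *With probability at least $1-n^{-2}$, the following hold.*

*(a) Every degree is at most $2Kd$.*

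*(b) For all $\Theta\in[-1,1]^{k\times k}$ and all $U_i,U_l'\in\mathbb R^k$ of $\ell^1$ norm at most one,*
$$
\Bigl|\sum_{i,l}(A_{il}-\rho F_{il})\,U_i^\top\Theta U_l'\Bigr|\le Cnd\,\omega .
$$

*(c) For any two sets of $h$ nodes, the sum of $A-\rho F$ over their product is at most $C(h\sqrt{\rho h\log n}+h\log n)$ in absolute value.*

*(d) For every labeling, $\sum_{a\le b}N_{ab}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})\le Cn\log n$.*

*Proof.* Condition on $\xi$. Part (a) is Chernoff's bound. The sum in (b) is linear in each argument, so it suffices to check $(2k)^{2n}2^{k^2}=e^{O(n\log n)}$ extreme points. Bernstein's inequality, with variance $O(nd)$, does this. Part (c) follows in the same way from at most $n^{2h}$ choices. The diagonal terms are negligible in both cases.

For (d), Hoeffding's bound gives $\mathbb P\{N_{ab}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})\ge x\}\le2e^{-x}$. The blocks are independent, so for each fixed labeling
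$$
\mathbb E\exp\Bigl\{\tfrac12\sum_{a\le b}N_{ab}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})\Bigr\}\le3^{k^2}. \tag{A2}
$$
A union bound completes the proof. ∎

We work on this event from now on. It depends only on $(A,\xi)$, and its complement contributes negligibly to the three propositions.

Call a block *exceptional*, and put $I_{ab}=1$, if $|\bar A_{ab}-\rho\bar F_{ab}|>\rho/(2K)$. Otherwise put $I_{ab}=0$. By (b), $\sum_{a,b}I_{ab}\le Ck^2\omega$. By (c), exceptional blocks can exist only if $1/k\le C\omega^2$.

A vector in $[0,1]^n$ with sum at most $h$ is dominated by a convex combination of indicators of $h$-sets. So if $x,x'$ have entries in $[0,C]$ and sums at most $Ch$, part (c) also gives
$$
\sum_{i,l}x_ix_l'A_{il}\le Chd\,(k^{-1}+\omega^2). \tag{A3}
$$

The next lemma linearizes the profile likelihood exactly. It plays the role of the Gaussian linearization in [11].

**Lemma 2 (Auxiliary variables).** *The law $\mu(z)\propto e^{H(z)/T}$ is the marginal of a joint law $\mu(z,w)$ with the following properties. There are symmetric matrices $\vartheta$ and $\hat M$, both functions of $w$, such that:*

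*(a) $\mu(z\mid w)\propto\exp\{T^{-1}\sum_{i<l}A_{il}(\vartheta+\Xi)_{z_iz_l}\}$.*

*(b) Given $z$, the $\hat M_{ab}$, $a\le b$, are independent, with means $M_{ab}$ and variances $TM_{ab}+T^2$.*

*(c) Let $\theta$ be $\vartheta$ clipped entrywise to $[-C_0,C_0]$, for a large constant $C_0$, and put $o_{ab}=\min(T,|\vartheta_{ab}-\theta_{ab}|)$. Then $\mathbb E(o_{ab}\mid z)\le C\tau^{-2}+CI_{ab}\log n$.*

*Proof.* Put $\zeta(x)=e^{x\cot x}(\sin x)/x$. For $y>0$, evaluate Hankel's formula along the contour $t=x\cot x+ix$, $|x|<\pi$. This gives the known identity [19]
$$
\frac{y^y}{\Gamma(y+1)}=\frac1{2\pi i}\int\Bigl(\frac{e^t}t\Bigr)^y\frac{dt}t=\frac1\pi\int_0^\pi\zeta(x)^y\,dx .
$$
Let $S$ be standard exponential, let $V$ be $\zeta$ evaluated at an independent uniform point of $(0,\pi)$, and put $W=SV$. Then $\mathbb EW^y=y^y$ for all $y\ge0$. Let $\mathbb P_y$ be the law of $(S,V)$ tilted by $W^y/y^y$. Under $\mathbb P_y$, the variable $S$ is gamma with shape $y+1$.

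Put $y_{ab}=M_{ab}/T$ and $y_{ab}'=(N_{ab}-M_{ab})/T$. Since the $N_{ab}$ do not depend on $z$,
$$
e^{L/T}\propto\prod_{a\le b}y_{ab}^{\,y_{ab}}(y'_{ab})^{y'_{ab}} .
$$
Given $z$, let $w$ consist of independent draws $(S_{ab},V_{ab})\sim\mathbb P_{y_{ab}}$ and $(S'_{ab},V'_{ab})\sim\mathbb P_{y'_{ab}}$. Define
$$
\vartheta_{ab}=\log(W_{ab}/W'_{ab})-\log\rho,\qquad\hat M_{ab}=T(S_{ab}-1).
$$
The factors $y^y$ cancel in the joint density. Since the total number of edges is fixed, this proves (a). Part (b) follows from the gamma moments.

For (c), note that $\mathbb E_yW^s=(y+s)^{y+s}/y^y$ for $s\ge-y$. Thus $\mathbb E_y\{W/(ey)\}^{\pm y}\le e^y$, and Markov's inequality gives
$$
\mathbb E_y\bigl(|\log\{W/(ey)\}|-2\bigr)_+\le2e^{-y}/y\le2/y^2 .
$$
In a block that is not exceptional, both $y$ and $y'$ are at least $c\rho h^2/T=c\tau h/k\ge c\tau/K$. Moreover $|\log(y/y')-\log\rho|\le C$. This proves (c) for such blocks.

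For any block, $\mathbb E_yW\le e(y+1)\le Cn^2$. Tilting increases $W$ stochastically, and $\log\zeta(x)\ge-C/(\pi-x)$. Hence
$$
\mathbb P_y(\log W<-s)\le\mathbb P_0(\log W<-s)\le C/s .
$$
As $T\le n$, we obtain $\mathbb E_y\min(T,|\log W|)\le C\log n$. Together with $|\log\rho|\le\log n$, this completes (c). ∎

Given the state $z$ of the chain, draw $w$ from $\mu(w\mid z)$. Swaps act on $z$ and leave $w$ fixed. Define
$$
\Delta_e=\log\frac{\mu(\sigma_ez\mid w)}{\mu(z\mid w)},\qquad p_e=\frac1{1+e^{-\Delta_e}}.
$$
The next lemma is a form of the local stationarity principle of [11].

**Lemma 3 (Approximate detailed balance).** *For any functions $\psi_e(z,w)$ bounded in absolute value by $b$,*
$$
\Bigl|\mathbb E\sum_ep_e(\psi_e-\psi_e\circ\sigma_e)\Bigr|\le b .
$$
*The functions may also depend on $A$, $\xi$ and independent randomness.*

*Proof.* Condition on these variables. Let $P$ be the transition matrix, let $\nu_t$ be the law after $t$ steps of the stage, and let $\nu$ be the average of $\nu_t$ over $0\le t<n^6$.

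By reversibility, the relative entropy of $\nu_t(z)P(z,z')$ with respect to $\nu_{t+1}(z')P(z',z)$ equals $\mathrm{KL}(\nu_t\|\mu)-\mathrm{KL}(\nu_{t+1}\|\mu)$. Also $\mathrm{KL}(\nu_0\|\mu)\le n\log k+n^2B/T\le n^2$ by (A1). Telescoping and Pinsker's inequality give
$$
\sum_{z,z'}|\nu(z)P(z,z')-\nu(z')P(z',z)|\le\sqrt2\,n^{-2}+2n^{-6}.
$$
With $D=\nu/\mu$, it follows that
$$
\sum_{e,z}\min\{\mu(z),\mu(\sigma_ez)\}\,|D(z)-D(\sigma_ez)|\le1 .
$$
The measure $\mu(z,w)p_e(z,w)$ is invariant under $\sigma_e$, and its integral over $w$ is at most $\min\{\mu(z),\mu(\sigma_ez)\}$. The change of variable $z\mapsto\sigma_ez$ now proves the claim. ∎

We next select the swaps to be studied. The selection must be unaffected by those swaps. We arrange this by revealing a random half of the labels, a device known as pinning [20].

Declare each node *pinned* or *free* by an independent fair coin. Let $hq_{as}$ be the number of nodes in bin $a$ and cell $s$, and let $h\hat q_{as}/2$ be the number of these that are pinned. By Hoeffding's inequality, $|\hat q_{as}-q_{as}|\le\kappa$ for all $a,s$, except with probability at most $2kre^{-h\kappa^2/2}$. This is smaller than any power of $n$, and the integrands below are polynomially bounded. We therefore ignore the exceptional event in estimates. Lemma 3 is always applied without restricting to it.

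For cells $s,t$, let $\mathcal C(a,s,t)$ be the set of bins $b$ such that
$$
\lfloor\hat q_{bs}/\kappa\rfloor=\lfloor\hat q_{as}/\kappa\rfloor,\qquad\lfloor\hat q_{bt}/\kappa\rfloor=\lfloor\hat q_{at}/\kappa\rfloor .
$$
For each $s,t$, these sets partition the bins into at most $C\kappa^{-2}$ classes. For $e=\{i,j\}$, put
$$
\lambda_e=\lambda_{ij}=\frac1{h\,|\mathcal C(z_i,s_i,s_j)|}
$$
if both nodes are free, $z_i\ne z_j$, and $z_j\in\mathcal C(z_i,s_i,s_j)$. Otherwise put $\lambda_e=0$. The weight $\lambda_e$ is unchanged by $\sigma_e$, and by any disjoint swap of free nodes.

Let $\varpi$ be the probability law on triples $(a,s,t)$ with masses $q_{as}q_{at}/k$. Both $\varpi$ and $\mathcal C$ are symmetric in $s,t$. Counting classes gives
$$
\int\frac k{|\mathcal C|}\,d\varpi\le Cr^2\kappa^{-2}. \tag{A4}
$$
Finally, for $u\in\mathbb R^k$ define
$$
g_s(u)=\frac1k\sum_{c,t}G_{st}\hat q_{ct}u_c,\qquad\bar U_i=\sum_j\lambda_{ij}(1_{z_i}+1_{z_j}).
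$$

**Lemma 4 (The selected swaps are nearly free).**

*(a) For every $i$, $\sum_j\lambda_{ij}\le C$. Even on the exceptional event, this sum is at most $r$.*

*(b) For every bounded $\Psi$, summing over ordered pairs,*
$$
\frac1n\sum_{i,j}\lambda_{ij}\Psi(z_i,z_j,s_i,s_j)=\frac14\int\frac1{|\mathcal C|}\sum_{b\in\mathcal C}\Psi(a,b,s,t)\,d\varpi+O(r\kappa\|\Psi\|_\infty).
$$

*(c) For a $k\times k$ matrix $\Theta$ with rows $\Theta_a$, put*
$$
\delta_i=\max_a\Bigl|\frac1d\sum_lA_{il}\Theta_{az_l}-g_{s_i}(\Theta_a)\Bigr| .
$$
*Then $n^{-1}\sum_i\delta_i\le C\max|\Theta_{ab}|\,(\omega+\chi+r\kappa)$.*

*(d) For $U_l'=1_{z_l}$ or $U'_l=\bar U_l$, we have $(nT)^{-1}\,\mathbb E\sum_{i,l}A_{il}\,\bar U_i^\top o\,U'_l\le C/\tau$.*

*(e) $n^{-1}\,\mathbb E\sum_e\lambda_e|p_e-\frac12|\le C/\tau$.*

*Proof.* For $b\in\mathcal C(a,s,t)$, the number of free nodes in bin $b$ and cell $t$ is $h\{q_{at}+O(\kappa)\}/2$. It is never more than $h$. Summing over $t$ proves (a).

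The same count proves (b). The omitted terms $b=a$ have total weight $\int|\mathcal C|^{-1}d\varpi\le Cr^2\kappa^2$, by (A4) and $k\ge\kappa^{-4}$.

For (c), apply Lemma 1(b) with $U_l'=1_{z_l}$ and each $U_i$ a suitably signed basis vector. Then replace $F$ by $G$ and $q$ by $\hat q$.

For (d), the vectors $\bar U_i$ and $U'_l$ do not depend on $w$. They have bounded $\ell^1$ norms, and each coordinate sums to at most $Ch$ over the nodes. By Lemma 1(b),
$$
\sum_{i,l}A_{il}\bar U_i^\top IU_l'\le C\rho h^2\sum_{a,b}I_{ab}+Cnd\omega\le Cnd\omega .
$$
Lemma 2(c) therefore bounds the expression in (d) by $C\tau(\tau^{-2}+\omega\log n)\le C/\tau$.

For (e), put $\Theta=\theta+\Xi$. If $e=\{i,j\}$, $z_i=a$ and $z_j=b$, then
$$
\Delta_e=\frac1T\sum_{l\ne i,j}(A_{jl}-A_{il})\{(\vartheta+\Xi)_{az_l}-(\vartheta+\Xi)_{bz_l}\}.
$$
Define $\hat\Delta_e=\tau(g_{s_j}-g_{s_i})(\Theta_a-\Theta_b)$ and $\hat p_e=1/(1+e^{-\hat\Delta_e})$. Since $|p_e-\hat p_e|\le\min(1,|\Delta_e-\hat\Delta_e|)$,
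$$
|p_e-\hat p_e|\le2\tau(\delta_i+\delta_j)+\frac{CB}T+\frac1T\sum_l(A_{il}+A_{jl})(o_{az_l}+o_{bz_l}).
$$
Parts (a), (c), (d) and condition (A1) give $n^{-1}\mathbb E\sum_e\lambda_e|p_e-\hat p_e|\le C/\tau$.

The function $\psi_e=\lambda_e\operatorname{sign}\hat\Delta_e$ changes sign under $\sigma_e$. Lemma 3 gives $|\mathbb E\sum_ep_e\psi_e|\le1$, and so $n^{-1}\mathbb E\sum_e\hat p_e\psi_e\le C/\tau$. Now
$$
\sum_e\hat p_e\psi_e=\sum_e\lambda_e|\hat p_e-\tfrac12|+\tfrac12\sum_e\psi_e .
$$
The last sum is $O(nr\kappa)$ by (b), since $\hat\Delta_e$ is antisymmetric in the two cells. This proves (e). ∎

### A.2 Proof of Proposition 1

Call a family $(\gamma_e)$ a *flow* if $|\gamma_e|\le C\lambda_e$, if $\gamma_e$ changes sign under $\sigma_e$, and if it is unchanged by disjoint swaps of free nodes. Put $Y=\sum_e\gamma_ep_e$. Applying Lemma 3 to $\psi_e=\gamma_e\sum_{e'\cap e=\emptyset}\gamma_{e'}p_{e'}$ gives
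$$
\mathbb EY^2\le\mathbb E\sum_{e\cap e'\ne\emptyset}|\gamma_e\gamma_{e'}|-\frac12\,\mathbb E\sum_{e\cap e'=\emptyset}\gamma_e\gamma_{e'}\,p_e(p_{e'}\circ\sigma_e-p_{e'})+\frac Ch\sup\sum_e|\gamma_e| . \tag{A5}
$$
Write $i^*$ for the other member of a pair containing $i$. For disjoint $e,e'$, Lemma 2(a) shows that
$$
\Delta_{e'}\circ\sigma_e-\Delta_{e'}=\frac1T\sum_{i\in e,\,l\in e'}A_{il}\,(1_{z_{i^*}}-1_{z_i})^\top(\vartheta+\Xi)(1_{z_{l^*}}-1_{z_l}). \tag{A6}
$$
We write $A(\cdot,\cdot)$ for the sum of $A$ over the product of two node sets.

The argument is a version of the missing information principle [21]. The auxiliary variables predict the edge counts of a bin accurately. Nearly free swaps of unlike nodes would make those counts fluctuate too much for this to be possible.

Choose $u\in[-1,1]^k$, as a function of $\hat q$, to maximize $\sum_{a,s,t}\hat q_{as}\hat q_{at}\{g_s(u)-g_t(u)\}^2$. Abbreviate $g_s=g_s(u)$, and put
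$$
\Sigma=\frac1n\,\mathbb E\sum_{i,j}\lambda_{ij}(g_{s_j}-g_{s_i})^2 .
$$
The mean within-bin variance of $(g_{s_i})_i$ is $\frac12\int(g_s-g_t)^2d\varpi$. Replacing $\hat q$ by $q$ and $G$ by $F$ changes such variances by $O(r\kappa+\chi)$, uniformly in $u$. Lemma 4(b) therefore gives
$$
\mathbb E\Lambda_1\le2\Sigma+C/\tau. \tag{A7}
$$

For each bin $a$, define a flow by $\gamma^a_e=\lambda_e(g_{s_j}-g_{s_i})$ if $e=\{i,j\}$ with $z_i=a$, and $\gamma_e^a=0$ if $e$ misses the bin. Put
$$
Y_a=\sum_e\gamma_e^ap_e,\qquad X_a=\frac1d\sum_{i:z_i=a}\sum_lA_{il}u_{z_l}=\frac1d\sum_c(1+\mathbb I\{c=a\})\,u_cM_{ac}.
$$

*Step 1: prediction.* Let $\hat X_a$ be $X_a$ with $\hat M$ in place of $M$, clipped to $[-2Kh,2Kh]$. Put $Z_a=X_a-\hat X_a$. Clipping reduces the error, because $|X_a|\le2Kh$. Since $u$ does not depend on $w$, Lemma 2(b) and $k^2\le Kn$ give
$$
\frac1n\,\mathbb E\sum_aZ_a^2\le\frac{C(Tnd+T^2k^2)}{nd^2}\le\frac C\tau. \tag{A8}
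$$

*Step 2: the size of $Y_a$.* Sum (A5) over $a$ and divide by $n$. By Lemma 4(a) and $2|xy|\le x^2+y^2$, the first term is at most $C\Sigma$. The last term is at most $Cr/h\le C/\tau$.

For the middle term, (A6) and Lemma 2(c) give
$$
\mathbb E\bigl(|p_{e'}\circ\sigma_e-p_{e'}|\bigm|z\bigr)\le CB'A(e,e')/T .
$$
Here $B'=B$ if no block is exceptional, and $B'=B+\log n$ otherwise. The total weight at each node of the pairs that meet bin $a$ is at most $C$, and these totals sum to at most $Ch$. By (A3), the middle term is at most $C\tau\,\mathbb E B'(k^{-1}+\omega^2)$. Exceptional blocks force $k^{-1}\le C\omega^2$, so (A1) bounds this by $C/\tau$. Thus
$$
\frac1n\,\mathbb E\sum_aY_a^2\le C(\Sigma+1/\tau). \tag{A9}
$$

*Step 3: summation by parts.* Swaps of free nodes leave $\hat X_a$ unchanged. Lemma 3, applied to the bounded functions $\psi_e=\sum_a\gamma_e^aZ_a$, gives
$$
\mathbb E\sum_{a,e}p_e\gamma_e^a\,(X_a\circ\sigma_e-X_a)=-2\,\mathbb E\sum_aY_aZ_a+O(1). \tag{A10}
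$$
If $e=\{i,j\}$ is a free pair and $z_i=a\ne z_j$, then
$$
X_a\circ\sigma_e-X_a=\frac1d\sum_l(A_{jl}-A_{il})u_{z_l}+O\Bigl(\frac{1+A(e,\text{bin }a)}d\Bigr).
$$
We bound the last term by (A3). We replace the first by $g_{s_j}-g_{s_i}$, using Lemma 4(c) with every row of $\Theta$ equal to $u$. We then replace $p_e$ by $\frac12$, using Lemma 4(e). The left side of (A10) becomes $n\{\Sigma/2+O(1/\tau)\}$.

The Cauchy–Schwarz inequality, (A8) and (A9) now give
$$
\Sigma\le C\sqrt{(\Sigma+1/\tau)/\tau}+C/\tau .
$$
Hence $\Sigma\le C/\tau$, and (A7) completes the proof. ∎

### A.3 Proof of Proposition 2

Constants may now depend on $\alpha$. Note that $\log r$ and $\log(1/\kappa)$ are $O(\log J)$.

For $\phi\in[-1,1]^r$, put
$$
\Phi(a,s,t)=\phi_s-\phi_t,\qquad y_s=\frac1k\sum_{a,t}q_{as}q_{at}(\phi_s-\phi_t),\qquad\mathcal V(q,\phi)=\sum_{s,s'}y_sG_{ss'}y_{s'} .
$$
Choose $\phi$, as a function of $\hat q$, to maximize $|\mathcal V(\hat q,\phi)|$. Choose a parity such that $(-1)^m\mathcal V(\hat q,\phi)\ge0$ for indices $m$ of that parity. Write $\operatorname{avg}_m$ for the average over these $J/2$ indices. For each of them,
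$$
(-1)^m\mathcal V(q,\phi)\ge\mathcal V^*-Cr\kappa,\qquad\text{where }\mathcal V^*=\max_{\phi'}|\mathcal V(q,\phi')| .
$$
We first show that $\mathbb E\mathcal V^*\to0$.

*Step 1: a stability inequality.* For each such $m$, consider the flow
$$
\gamma_{ij}=\lambda_{ij}\{v_m(z_i)-v_m(z_j)\}(\phi_{s_j}-\phi_{s_i}),
$$
and put $U_i=\sum_j\gamma_{ij}(1_{z_j}-1_{z_i})$. We take the zero flow for indices of the other parity, which is legitimate because the parity depends only on $\hat q$.

Let $\Theta=\theta+\Xi$. Split the right side of (A6) as $\Delta^0_{ee'}+\Delta^1_{ee'}$, where $\Delta^0_{ee'}$ uses the matrix $\Theta$ and $\Delta^1_{ee'}$ uses $\vartheta-\theta$. Then $|\Delta^0_{ee'}|\le CB\,A(e,e')/T$. Expanding the logistic function gives
$$
\Bigl|p_e(p_{e'}\circ\sigma_e-p_{e'})-\tfrac18\Delta^0_{ee'}\Bigr|\le C|\Delta^0_{ee'}|\Bigl(|p_e-\tfrac12|+|p_{e'}-\tfrac12|+\frac BT\Bigr)+\min(1,|\Delta^1_{ee'}|).
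$$

Multiply by $\lambda_e\lambda_{e'}/n$ and sum. Lemmas 1(a) and 4(a) give $\sum_{e'}\lambda_{e'}A(e,e')\le Cd$. So, by Lemma 4(e), the first term on the right contributes at most $C\tau B(1/\tau+B/T)\le CB$ in expectation. The second contributes at most $C/\tau$, by Lemma 4(d). Extending the sum of $\gamma_e\gamma_{e'}\Delta^0_{ee'}/n$ to overlapping pairs, using the same formula, changes it by $O(B/T)$.

The first and last terms of (A5) are $O(n)$, and its left side is nonnegative. Therefore
$$
\mathbb E\operatorname{avg}_m\frac1{nT}\sum_{i,l}A_{il}\,U_i^\top\Theta U_l\le CB. \tag{A11}
$$

Let $\bar v_m(a,s,t)$ be the mean of $v_m$ over $\mathcal C(a,s,t)$, and put $x_m=(v_m-\bar v_m)\Phi$. For any vectors $b_s\in\mathbb R^k$, Lemma 4(b) and the symmetry in $s,t$ give
$$
\frac1n\sum_iU_i^\top b_{s_i}=\frac12\int x_m(a,s,t)\,b_s(a)\,d\varpi+O\bigl(r\kappa\max_s\|b_s\|_\infty\bigr).
$$
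In (A11), replace $A$ by $\rho G$ using Lemma 1(b), and apply this formula twice. With
$$
Q_\Theta(x)=\iint\Theta_{aa'}G_{ss'}\,x(a,s,t)\,x(a',s',t')\,d\varpi\,d\varpi',
$$
we obtain
$$
\mathbb E\operatorname{avg}_m\{Q_\theta(x_m)+Q_\Xi(x_m)\}\le CB/\tau\le C\beta/J. \tag{A12}
$$

*Step 2: most digits are nearly independent of the cells and classes.* Write $v_E=\prod_{m\in E}v_m$. Bonami's inequality [22, Theorem 9.21] states that $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$, when $P$ is a polynomial of degree at most two on the uniform cube $\{-1,1\}^J$.

Suppose the law of $v$ has density at most $D$ on this cube. Hölder's inequality with $p=2\log(eD)$ gives $\mathbb EP(v)^2\le C\log^2(eD)\|P\|_2^2$. By duality, every random variable $x$ on the same space satisfies
$$
\sum_{|E|\le2}(\mathbb E\,xv_E)^2\le C\log^2(eD)\,\mathbb Ex^2. \tag{A13}
$$

For a uniformly chosen bin, $D\le2$, because $2^J\le k$. For a uniformly chosen bin in a class, $D\le2k/|\mathcal C|$. Taking $x=1$, and then using (A4) and Jensen's inequality, we find
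$$
\sum_m\|\bar v_m\|_2^2\le C\log^2J. \tag{A14}
$$
Here and below, norms of functions are taken with respect to $\varpi$.

Let $\varpi(s)$ be the marginal mass of cell $s$. Under $\varpi$ conditioned on $s$, we have $D\le2/\varpi(s)$. Define $y^E(x)\in\mathbb R^r$ by letting $y^E_s(x)$ be the integral of $xv_E$ over the triples whose first cell is $s$. Applying (A13) for each $s$, together with the Cauchy–Schwarz inequality, gives
$$
\sum_{|E|\le2}\|y^E(x)\|_1^2\le C\int x^2\log^2\frac{2e}{\varpi(s)}\,d\varpi\le C\|x\|_\infty\|x\|_2\log^2J. \tag{A15}
$$

*Step 3: evaluating the quadratic forms.* By (10),
$$
Q_\Xi(x_m)=\beta\sum_{l=1}^J(-1)^l\sum_{s,s'}y^{\{l\}}_s(x_m)\,G_{ss'}\,y^{\{l\}}_{s'}(x_m),
$$
where
$$
y^{\{l\}}(x_m)=y^{\{l\}\triangle\{m\}}(\Phi)-y^{\{l\}}(\bar v_m\Phi).
$$
Since $y^\emptyset(\Phi)=y$, the term $l=m$ equals $\beta\{(-1)^m\mathcal V(q,\phi)+O(\|\bar v_m\|_2)\}$. By (A15) and (A14), the average over $m$ of the other terms is at most
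$$
C\beta\log^2J\,\bigl(J^{-1}+\operatorname{avg}_m\|\bar v_m\|_2\bigr)\le C\beta J^{-1/2}\log^3J
$$
in absolute value. Hence
$$
\operatorname{avg}_mQ_\Xi(x_m)\ge\beta\bigl(\mathcal V^*-CJ^{-1/2}\log^3J\bigr).
$$

The map $c\mapsto\sum_mc_mx_m$, from $\mathbb R^J$ to $L^2(\varpi)$, has squared norm at most $C\log^2J$. This follows from $D\le2$ and (A14). The kernel of $Q_\theta$ is bounded, and so has bounded Hilbert–Schmidt norm. Thus $\sum_mQ_\theta(x_m)^2\le C\log^4J$, and
$$
\operatorname{avg}_m|Q_\theta(x_m)|\le CJ^{-1/2}\log^2J=C\beta/\log J .
$$
Substituting both bounds into (A12) gives $\mathbb E\mathcal V^*\le C/\log J$.

*Step 4: conclusion.* Put $\mathbf G=(G_{ij})/n$ and $\mathbf D=\Pi^\perp\mathbf G\Pi^\perp$. Viewing $\phi$ as a vector that is constant on cells, we have $\mathcal V(q,\phi)=\langle\phi,\mathbf D\phi\rangle$. The columns of $(G_{ij})$ are constant on cells and bounded by $K$. By polarization, every entry of $\mathbf G\mathbf D\mathbf G$ is therefore at most $2K^2\mathcal V^*/n$ in absolute value.

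Since $\mathbf D^3=\Pi^\perp\mathbf G\mathbf D\mathbf G\Pi^\perp$, we get $\|\mathbf D\|_{\rm op}^3\le2K^2\mathcal V^*$. As $\Lambda_2\le\|\mathbf D\|_{\rm op}+\sqrt{K\chi}$, it follows that $\mathbb E\Lambda_2\to0$.

Finally, (A15) holds for every labeling. Taking $x=1$ there and using Lemma 1(b) gives
$$
\max_z|H(z)-L(z)|\le Cnd\,\{\beta\log^2J+B(\omega+\chi)\}=o_P(nd). \qquad\blacksquare
$$

### A.4 Proof of Proposition 3

This argument follows standard lines [2, 4]. Put
$$
R'(z)=n^{-2}\sum_{i\ne j}(F_{ij}-\bar F_{z_iz_j})^2\le R(z).
$$
Up to a term that does not depend on $z$, the likelihood $L(z)$ equals
$$
\sum_{a\le b}N_{ab}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})+\sum_{i<j}(A_{ij}-\rho F_{ij})\log\frac{\bar F_{z_iz_j}}{1-\rho\bar F_{z_iz_j}}-\sum_{i<j}\operatorname{kl}(\rho F_{ij},\rho\bar F_{z_iz_j}).
$$
By Lemma 1(b, d), the first two sums are $O(nd\omega)$, uniformly in $z$. By (1), the third lies between constant multiples of $ndR'(z)$. This proves the claim about $\max L$, and shows that $R'(\hat z)\le C\{R(z)+\omega\}$.

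Next, the lower bound on $\operatorname{kl}$ used in Theorem 2 gives
$$
\{\min(\bar A_{ab}/\rho,\log n)-\bar F_{ab}\}^2\le2\rho^{-1}\operatorname{kl}(\bar A_{ab},\rho\bar F_{ab})\log n .
$$
By Lemma 1(d), the average of the left side over node pairs is at most $C\log^2n/d$. Replacing $\rho$ by $\hat\rho$ changes each capped height by at most $|\hat\rho/\rho-1|\log n$, and $\mathbb E(\hat\rho/\rho-1)^2\le C/n$. The diagonal contributes $O(\log^2n/n)$. So the $n\times n$ matrix of fitted heights is within mean squared distance $C\{\mathbb ER(z)+\varepsilon_n\}$ of $F$.

It remains to compare $F$, viewed as a step function, with $f$. Take the minimizing $r$ in (4). Passing from $F$ to $G$, and from $f_r$ to $f$, costs $O(\eta_r+1/n)$ in mean square. After a rearrangement, $G$ and $f_r$ agree except where the empirical and true cell proportions differ. That set has expected measure at most $2\sqrt{r/n}\le2\varepsilon_n$. The triangle inequality completes the proof. ∎
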